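\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{nthm}[lemma]{Theorem}
\newtheorem{ncrly}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{pfa}[lemma]{Proof}
\newenvironment{npf}[1]{\begin{pfa}[#1]}{\hfill$\Box$\end{pfa}}

\newcommand{\ZZ}{\mathcal Z}
\newcommand{\Ss}{\mathcal S}
\newcommand{\pr}{\mathsf{propose}}
\newcommand{\se}{\mathsf{second}}
\newcommand{\pre}{\sqsubseteq}
\newcommand{\hd}[1]{\par\smallskip\emph{#1}}

\begin{document}

\title[Translating between equivalent games]{Exponential Lower Bounds for Translating between Equivalent Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how large the intermediate games must be when one extensive-form game is translated, step by step, into another with the same reduced normal form. Games are finite, have neither chance moves nor absentmindedness, and are measured by their number of plays. The permitted steps include Streufert's isomorphisms, Thompson's transformations, and those of Elmes and Reny. First, if every game must have perfect recall, then two three-player games of size at most $N$ can require an intermediate game of size $2^{\Omega(N)}$. This is optimal up to the constant in the exponent. Two-player zero-sum games can require size $2^{\Omega(\sqrt N)}$. Second, if the intermediate games may have imperfect recall, then for each fixed number of players, Thompson's transformations join any two equivalent perfect-recall games through games of quasi-polynomial size. Third, if the two given games may also have imperfect recall, and the number of players may grow, then size $2^{\Omega(N^{1/4})}$ can be unavoidable.
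\end{abstract}

\maketitle

\section{Introduction}

\subsection{A quantitative question}

Streufert 2020 (henceforth ``SG'') asks what makes a translation between extensive-form games correct. Its answer is the category $\mathbf{NCG}$, whose isomorphisms relabel nodes, choices, and players, and rescale utilities. SG shows that these isomorphisms preserve strategies, plays, and Nash equilibria.

An older answer is more generous. It regards two games as equivalent when they have the same reduced normal form. Thompson 1952 shows that any two such finite games are joined by a chain of four elementary transformations. One of the four, inflation-deflation, can make a player forget what she knew. Elmes and Reny 1994 show that this can be avoided: equivalent games with perfect recall are joined by a chain of transformations that keep perfect recall. Such theorems underlie the argument, made by Kohlberg and Mertens 1986, that a solution should depend only on the reduced normal form.

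Both theorems are proved by reducing each game to its normal form, which can be exponentially larger than the game. Is this detour necessary? And if it is, could it be avoided by admitting general morphisms in place of a short list of transformations? This paper shows that, in the worst case, very large intermediate games are needed in both theorems, and that a very broad class of morphisms does not help.

\subsection{A deadlock}\label{deadlock}

Suppose player 1 picks $\xi\in\{-1,1\}^2$, player 2 picks $\eta\in\{-1,1\}^2$, and player 2 pays player 1
\begin{equation}\label{chsh}
f(\xi,\eta)=\tfrac12(\xi_1\eta_1+\xi_1\eta_2+\xi_2\eta_1-\xi_2\eta_2).
\end{equation}
This symmetric function equals $\xi_1\eta_1$ if $\xi_1=\xi_2$, and equals $\xi_1\eta_2$ otherwise. So one extensive form has player 1 pick both of her signs together, and then consults player 2 about only one of his. Another reverses the roles. But on every play, somebody must pick two signs together.

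Now let each player fill a large sparse matrix with signs, and let $f$ be applied to an unforeseeable pair of entries from each matrix. Either both pairs lie in rows, or both lie in columns. One small game has player 1 pick her signs row by row while player 2 picks his column by column. Another has player 1 use columns while player 2 uses rows. Neither player can give up a direction until the other has taken it over. Yet under perfect recall, a player who serves both directions needs an exponentially large tree.

\subsection{Summary and motivation}

The size of a game is its number of plays, and the \emph{width} of a chain of games is the size of its largest member.

\hd{Translations}. SG Proposition 3.6(f,h) shows that an isomorphism maps strategies and plays in a way that commutes with the play function and the utility functions. A \emph{translation} keeps these two equations. Its maps need not be injective, need not come from maps of nodes and choices, and need only be surjective up to duplicate strategies. A chain may use translations in either direction. All the transformations of Thompson and of Elmes and Reny are translations, but a single translation may also rebuild the information of all the players at once.

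\hd{Keeping Perfect Recall}. Theorem~\ref{main} gives equivalent three-player games of size at most $N$, with perfect recall, such that every perfect-recall chain between them has width $2^{\Omega(N)}$. The normal form always gives width at most $2^N$, so for these games nothing is substantially better. The theorem also gives the bound $2^{\Omega(\sqrt N)}$ for two-player zero-sum games with only four moves per play.

\hd{Passing through Imperfect Recall}. Theorem~\ref{upper} shows that any two equivalent $k$-player games with perfect recall, of size at most $N$, are joined by Thompson's transformations within width $2^{O(k^3\log^8N)}$. For the games of Theorem~\ref{main}, width $O(N^2)$ suffices. Thus imperfect recall, which Elmes and Reny showed to be dispensable, can bring an exponential saving.

\hd{Arbitrary Recall}. Theorem~\ref{general} shows that Thompson's own theorem also needs very large games. It gives equivalent games of size at most $N$, with imperfect recall and $O(\sqrt N)$ players, such that every chain between them has width $2^{\Omega(N^{1/4})}$.

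\hd{Limits}. As in SG, there are no chance moves and strategies are pure. So the additional transformations of Kohlberg and Mertens 1986 are not covered. The upper bounds concern the width of a chain and not its length. Whether a bound like that of Theorem~\ref{general} holds for a fixed number of players is left open.

\hd{Related Literature}. Closest are Thompson 1952 and Elmes and Reny 1994. Bonanno 1992 and Battigalli, Leonetti, and Maccheroni 2020 characterize finer equivalences by smaller sets of transformations, and Streufert 2021 continues the categorical program of SG. Gimbert, Paul, and Srivathsan 2020 and 2025 study when a payoff polynomial or an imperfect-recall game can be represented with better recall. That is a question about a single representation, whereas here two small representations are given. I know of no earlier superpolynomial lower bound on the width of a chain.

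Several tools are borrowed. The function \eqref{chsh} is the form in the inequality of Clauser, Horne, Shimony, and Holt 1969. Rectangles and fooling sets come from communication complexity (Kushilevitz and Nisan 1997). Lemma~\ref{sparse} is a standard expander construction (Pinsker 1973), and Lemma~\ref{heavy} adapts the separator argument for tree-depth (Ne\v{s}et\v{r}il and Ossona de Mendez 2012). The upper bound uses the heavy paths of Sleator and Tarjan 1983 and a theorem of Midrij\={a}nis 2004. The games of Section~\ref{arbitrary} were suggested by the sink function of Chattopadhyay, Mande, and Sherif 2020.

\subsection{Organization}

Section~\ref{prelim} defines games, translations, and chains. Sections \ref{recall}, \ref{thompson}, and \ref{arbitrary} present the three theorems. Their longer proofs are in Appendices \ref{appA}, \ref{appB}, and \ref{appC}, respectively.

\section{Preliminaries}\label{prelim}

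\subsection{Games}

Let $[n]=\{1,\dots,n\}$, and take logarithms to base 2. In this paper, a \emph{game} is a finite $\mathbf{NCG}$ game with no-absentmindedness. The following description suffices.

A game $\Gamma$ has a finite set $I$ of players and a finite rooted tree with at least one decision node. The decision nodes are partitioned into information sets. Each information set $H$ has an owner in $I$ and a nonempty set $F(H)$ of choices, which bijectively label the edges leaving each node of $H$. Different information sets have disjoint choices. A \emph{play} is a path from the root to a terminal node, and no play meets an information set twice. Let $\ZZ$ be the set of plays, and call $|\Gamma|=|\ZZ|$ the \emph{size} of $\Gamma$. Each player has a utility function $U_i{:}\ZZ\to\mathbb R$, and $U(Z)=(U_i(Z))_{i\in I}$ is the \emph{payoff} of $Z$. As in SG, primed symbols refer to a primed game. Counting edges shows that
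\begin{equation}\label{count}
\textstyle\sum_H(|F(H)|-1)\le|\Gamma|-1.
\end{equation}

A \emph{strategy} $S_i\in\Ss_i$ is a set consisting of one choice from each information set of $i$. A profile $S=(S_i)_{i\in I}$ determines a play $\zeta(S)$. Let $R_i(Z)$ be the set of choices that $i$ makes along $Z$, and call it a \emph{record} of $i$. Then
\begin{equation}\label{rect}
\zeta(S)=Z\quad\text{iff}\quad(\forall i\in I)\ R_i(Z)\subseteq S_i.
\end{equation}
In particular, every play results from some profile. The game has \emph{perfect recall} iff all nodes of each information set are preceded by the same list of its owner's choices. Call this list the \emph{history} of the information set.

\subsection{Equivalences, translations, and chains}

Two strategies of a player are \emph{duplicates} iff they yield the same payoff against each profile of the other players. A \emph{reduced strategy} is a class of duplicates. An \emph{equivalence} from $\Gamma$ to $\Gamma'$ is an isomorphism of their reduced normal forms. It consists of a bijection $\iota{:}I\to I'$, a strictly increasing bijection $\beta_i$ from the range of each $U_i$ to that of $U'_{\iota(i)}$, and a bijection from the reduced strategies of each $i$ to those of $\iota(i)$, such that the $\beta_i$ relate the utilities of corresponding profiles.\footnote{The maps $\iota$ and $\beta_i$ are admitted so that all $\mathbf{NCG}$ isomorphisms may be used in chains. Each pair of games constructed below has an equivalence in which these maps are identities.}

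A \emph{translation} from $\Gamma$ to $\Gamma'$ consists of such $\iota$ and $(\beta_i)_{i\in I}$, together with functions $\psi{:}\ZZ\to\ZZ'$ and $\varphi=(\varphi_i{:}\Ss_i\to\Ss'_{\iota(i)})_{i\in I}$, such that
\begin{gather}
\psi\circ\zeta=\zeta'\circ\varphi,\tag*{[t1]}\\
(\forall i\in I)\ \beta_i\circ U_i=U'_{\iota(i)}\circ\psi,\ \text{and}\tag*{[t2]}\\
(\forall i\in I)\ \text{each member of $\Ss'_{\iota(i)}$ has a duplicate in the range of $\varphi_i$}.\tag*{[t3]}
\end{gather}
Every $\mathbf{NCG}$ isomorphism gives a translation, by SG Theorem 3.4 and Proposition 3.6. Note that \eqref{rect} and [t1] imply
\begin{equation}\label{push}
R_i(Z)\subseteq S_i\ \Rightarrow\ R'_{\iota(i)}(\psi(Z))\subseteq\varphi_i(S_i).
\end{equation}

A \emph{chain} is a finite sequence of games in which each two neighbors are related by a translation in one direction or the other. Its \emph{width} is the largest size of its games. It is a \emph{perfect-recall chain} iff all its games have perfect recall.

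\begin{prop}\label{basic}
(a) Every translation induces an equivalence. (b) Any two equivalent games $\Gamma$ and $\Gamma'$ are joined by a chain $\Gamma,\Delta,\Gamma'$ in which $\Delta$ has perfect recall and $|\Delta|<2^{|\Gamma|}$.
\end{prop}

\begin{proof}
(a). By [t1] and [t2], two strategies are duplicates iff their images yield the same payoff against every profile of images. By [t3], this holds iff their images are duplicates. So each $\varphi_i$ induces an injection on reduced strategies, and [t3] makes it a bijection. Utilities correspond by [t1] and [t2].

(b). In $\Delta$, let each player move once, without information, and pick a reduced strategy. Selecting a representative of each reduced strategy gives translations from $\Delta$ to $\Gamma$ and to $\Gamma'$. Finally, \eqref{count} implies $|\Delta|\le\prod_H|F(H)|\le2^{|\Gamma|-1}$, where $H$ ranges over the information sets of $\Gamma$.
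\end{proof}

\subsection{Elementary transformations}

Call each set $F(H)$ a \emph{question}, and say that the nodes of $H$ \emph{ask} it. Thompson's transformations are the following operations and their inverses (compare Osborne and Rubinstein 1994, Section 11.2).
\begin{itemize}
\item \emph{Addition}. Take a node $t$ and a question, old or new, that is asked on no play through $t$. Let $t$ ask this question, and follow each answer by a copy of the former subtree at $t$, with the same questions and payoffs.
\item \emph{Interchange}. If a node asks $Q$ and all its children ask $Q^*$, reverse the order of the two questions there. Their owners may coincide.
\item \emph{Coalescing}. If $Q$ and $Q^*$ have the same owner, and $Q^*$ is asked exactly at the nodes that immediately follow the choice $c\in Q$, merge the two moves by replacing $c$ with the choices in $Q^*$.
\item \emph{Inflation-deflation}. Split an information set of $i$ into two, provided that any two nodes from different parts follow different choices at some information set of $i$.
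\end{itemize}
A \emph{Thompson chain} is a sequence of games in which each step is one of these transformations or an $\mathbf{NCG}$ isomorphism.

Each of these transformations, taken in a suitable direction, only rearranges plays or makes copies of them, and it preserves the reduced normal form whatever payoffs the original plays carry. The same is true of the modified addition that Elmes and Reny 1994 use along with interchange and coalescing. So the next proposition, with $\psi$ taking each copy to its original, shows that all of them are translations.

\begin{prop}
Suppose $\Gamma$ and $\Gamma'$ have the same players, and $\psi{:}\ZZ\to\ZZ'$ satisfies $U=U'\circ\psi$. Suppose that for every $W{:}\ZZ'\to\mathbb R^I$, the games obtained by replacing $U$ with $W\circ\psi$ and $U'$ with $W$ have an equivalence in which $\iota$ and the $\beta_i$ are identities. Then there is a translation from $\Gamma$ to $\Gamma'$.
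\end{prop}

\begin{proof}
Take $W$ injective, and let $\varphi_i(S_i)$ be any member of the reduced strategy that corresponds to $S_i$. Injectivity gives [t1]. It also shows that each strategy of $\Gamma'$ yields the same plays as some strategy in the range of $\varphi_i$. This gives [t3] and shows that $\psi$ is onto. So [t2] holds with each $\beta_i$ an identity.
\end{proof}

\subsection{Sparse matrices}

Both lower bounds use the following.

\begin{lemma}\label{sparse}
For each $n\ge2$ there is $V\subseteq[n]\times[n]$ such that (a) each row and each column contains between $2$ and $142$ members of $V$, and (b) $V$ meets $A\times B$ whenever $A,B\subseteq[n]$ each have at least $n/10$ members.
\end{lemma}

\begin{proof}
Let $V$ be the union of the graphs of the identity, a cyclic shift, and $140$ independent uniform permutations of $[n]$. Then (a) holds. One uniform permutation misses a given $A\times B$ as in (b) with probability at most $(1-|B|/n)^{|A|}\le e^{-n/100}$. So (b) fails with probability at most $4^ne^{-1.4n}<1$.
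\end{proof}

\section{Chains with Perfect Recall}\label{recall}

\subsection{The theorem}

By Proposition~\ref{basic}(b), part (a) of the following theorem is optimal up to the value of $\varepsilon$.

\begin{nthm}\label{main}
There is $\varepsilon>0$ such that the following hold for all large $N$.

(a) There are two equivalent three-player games, with perfect recall and size at most $N$, such that every perfect-recall chain between them has width at least $2^{\varepsilon N}$.

(b) There are two equivalent two-player zero-sum games, with perfect recall, size at most $N$, and four moves per play, such that every perfect-recall chain between them has width at least $2^{\varepsilon\sqrt N}$.
\end{nthm}

\subsection{The games}\label{games}

Fix $m\ge2$, and take $V\subseteq[m]\times[m]$ from Lemma~\ref{sparse}. Call the members of $V$ \emph{entries}. Call the rows of $V$ the \emph{lines of kind 1}, and its columns the \emph{lines of kind 2}. Let $E_k$ be the set of ordered pairs of distinct entries that share a line of kind $k$. A subset of $E_k$ is \emph{wide} iff it contains pairs from at least $m/10$ lines.

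A \emph{schedule} consists of nonempty finite sets $L_1,L_2,L_3$ of \emph{labels} and a function $w=(w_1,w_2)$ from $L=L_1\times L_2\times L_3$ to $(E_1\times E_1)\cup(E_2\times E_2)$ which satisfy the following.
\begin{itemize}
\item[{[S1]}] $|L_1|\ne|L_2|$.
\item[{[S2]}] For each $i\in\{1,2\}$, $b\in L_i$, and $e\in E_1\cup E_2$, some $a\in L$ has $a_i=b$ and $w_i(a)=e$.
\item[{[S3]}] Take any kind $k$. For each $i\in\{1,2\}$, take any $A_i\subseteq L_i$ with $|A_i|\ge|L_i|/2$, and any wide sets $D_i(b)\subseteq E_k$ for $b\in A_i$. Then some $a\in A_1\times A_2\times L_3$ has $w_1(a)\in D_1(a_1)$ and $w_2(a)\in D_2(a_2)$.
\end{itemize}

\begin{lemma}\label{sched}
(a) There is a schedule with $|L|=O(m)$. (b) There is a schedule with $|L_3|=1$ and $|L|=O(m^2)$. (Proof~\ref{schedp}.)
\end{lemma}

Fix a schedule and an injection $\nu{:}L\to\mathbb Z$. Consider the normal form in which each player $i\in\{1,2\}$ picks $(a_i,x^i)\in L_i\times\{-1,1\}^V$, and player 3 picks $a_3\in L_3$. For $e=(u,v)$, write $x_e=(x_u,x_v)$. Player 1 receives
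\begin{equation}\label{pay}
3\nu(a)+f\big(x^1_{w_1(a)},x^2_{w_2(a)}\big),
\end{equation}
player 2 receives the negative of this, and player 3 receives $0$. If $|L_3|=1$, omit player 3. Since $f$ takes the values $\pm1$, the payoff reveals both $a$ and the value of $f$. Also
\begin{equation}\label{read}
f(\xi,(1,1))=\xi_1\quad\text{and}\quad f(\xi,(1,-1))=\xi_2.
\end{equation}
Hence [S2] and the symmetry of $f$ imply that this normal form has no duplicates.

For $k\in\{1,2\}$, define the game $\Gamma^k$ as follows. First the players pick their labels, without observing one another. Player 1 has one further information set for each of her labels and each line of kind $k$, where she picks $x^1$ on that line. Player 2 likewise has one for each of his labels and each line of kind $3-k$. After the labels $a$ are picked, let $i$ be the player whose lines have the same kind as the pairs in $w(a)$, and let $j=3-i$. Player $i$ is asked about the line containing $w_i(a)$. By Section~\ref{deadlock}, the payoff then depends on just one entry of $x^j$. Player $j$ is asked about the line containing that entry, and the game ends.

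Both games have perfect recall, and both have \eqref{pay} as their reduced normal form. By Lemma~\ref{sparse}(a), both have size $O(|L|)$.

\subsection{An invariant}

Let $\Delta$ be any game equivalent to $\Gamma^1$. An equivalence identifies the players and payoffs of $\Delta$ with those of \eqref{pay}, and gives each strategy of $i\in\{1,2\}$ a \emph{name} $(a_i,x^i)$. Say that two strategies of $i$ \emph{agree on} $e\in E_1\cup E_2$ iff they have the same $a_i$ and the same $x^i_e$.

\begin{lemma}\label{names}
The identification of the players and payoffs, the label of each strategy, and the relation of agreeing on $e$ do not depend on the equivalence used.
\end{lemma}

\begin{proof}
Player 3 is the only player with constant utility, and players 1 and 2 have different numbers of reduced strategies by [S1]. So $\iota$ is unique. So is each $\beta_i$, being an increasing bijection between finite sets. Payoffs reveal labels. Finally, take a strategy of $i$ with label $b$, and take $a$ from [S2]. By \eqref{read}, another strategy agrees with it on $e$ iff the two yield the same payoff against every profile in which the other players have the labels in $a$.
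\end{proof}

\begin{lemma}\label{play}
Let $Z$ be a play of $\Delta$ whose payoff reveals the labels $a$. Then for some $i\in\{1,2\}$, all strategies of $i$ that include $R_i(Z)$ agree on $w_i(a)$.
\end{lemma}

\begin{proof}
By \eqref{rect}, all profiles that include the records of $Z$ have the labels $a$ and give $f$ the same nonzero value. Suppose player 1's strategies in these profiles give two different values $\xi$ and $\xi^*$ to $x^1_{w_1(a)}$. Then $\xi^*\ne-\xi$, because $f$ is bilinear. So $\xi$ and $\xi^*$ are linearly independent. Since $f$ is nondegenerate, the values $f(\xi,\eta)$ and $f(\xi^*,\eta)$ determine $\eta=x^2_{w_2(a)}$.
\end{proof}

Consider a player $i\in\{1,2\}$. A strategy of $i$ \emph{holds} $e$ iff it includes a record $R$ of $i$ such that all strategies including $R$ agree on $e$. The strategy \emph{masters} $k$ iff the set of pairs in $E_k$ that it does not hold is not wide. Player $i$ \emph{covers} $k$ iff, for more than half of her labels, every strategy with that label masters $k$. By Lemma~\ref{names}, these are properties of $\Delta$ alone.

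Call $\Delta$ \emph{small} iff it has perfect recall and $|\Delta|<2^{m/10}$. Perfect recall enters the argument only through the next lemma.

\begin{lemma}\label{light}
Suppose $\Delta$ is small, $i\in\{1,2\}$, and $b\in L_i$. Then there is $x\in\{-1,1\}^V$ such that no strategy of $i$ named $(b,x)$ masters both kinds. (Proof~\ref{lightp}.)
\end{lemma}

\begin{prop}\label{type}
(a) In a small game, player 1 covers exactly one kind, and player 2 covers exactly the other. (b) If there is a translation from one small game to another, then player 1 covers the same kind in both.
\end{prop}

\begin{proof}
Take a translation from $\Delta$ to $\Delta'$, both small. Name the strategies of $\Delta$ through those of $\Delta'$, so that $\varphi$ preserves names.

\hd{Claim 1: Let $\{i,j\}=\{1,2\}$. Suppose that for at least half of the labels $b\in L_j$, there is a strategy $S_j^b$ in $\Delta$ with label $b$ such that $\varphi_j(S_j^b)$ does not master $k$ in $\Delta'$. Then $i$ covers $k$ in $\Delta$.}

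Suppose not. Then for at least half of the labels $b\in L_i$, some strategy $S_i^b$ in $\Delta$ has label $b$ and does not master $k$. So [S3] gives a profile $S$ in $\Delta$, with labels $a$, such that $S_i$ does not hold $w_i(a)$ in $\Delta$, and $\varphi_j(S_j)$ does not hold $w_j(a)$ in $\Delta'$. Let $Z=\zeta(S)$. By \eqref{push}, $\varphi_j(S_j)$ includes $R'_j(\psi(Z))$. Hence Lemma~\ref{play}, applied in $\Delta'$, shows that all strategies including $R'_i(\psi(Z))$ agree on $w_i(a)$. By \eqref{push} again, all strategies including $R_i(Z)$ agree on $w_i(a)$. So $S_i$ holds $w_i(a)$, which is a contradiction.

\hd{Claim 2: In a small game, no player covers both kinds.} Two strict majorities of labels intersect. At a label in the intersection, every strategy would master both kinds, contrary to Lemma~\ref{light}.

\hd{Conclusion}. Claim 1, applied to an identity translation, shows that each kind is covered by some player. This and Claim 2 imply (a). For (b), suppose player 1 covers $k$ in $\Delta'$. Then for more than half of the labels $b\in L_2$, every strategy of player 2 in $\Delta'$ with label $b$ masters $3-k$. For each such $b$, take $x$ from Lemma~\ref{light} for $\Delta'$, and take a strategy $S_2^b$ in $\Delta$ named $(b,x)$. Its image masters $3-k$, and therefore does not master $k$. By Claim 1, player 1 covers $k$ in $\Delta$.
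\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In $\Gamma^k$, every strategy of player 1 holds every $e\in E_k$, because [S2] supplies a profile of the others against which she is asked about the line containing $e$. So player 1 covers $k$ in $\Gamma^k$. By Proposition~\ref{type}, no chain of small games joins $\Gamma^1$ to $\Gamma^2$. Thus every perfect-recall chain between them has width at least $2^{m/10}$. For (a), use Lemma~\ref{sched}(a) with $m=\lfloor cN\rfloor$. For (b), use Lemma~\ref{sched}(b) with $m=\lfloor c\sqrt N\rfloor$. In both cases $c>0$ is a sufficiently small constant.
\end{proof}

\section{Thompson Chains between Games with Perfect Recall}\label{thompson}

\subsection{The theorem}

The exponential barrier of Theorem~\ref{main} disappears if the intermediate games may have imperfect recall.

\begin{nthm}\label{upper}
Suppose $\Gamma$ and $\Gamma'$ are equivalent $k$-player games with perfect recall and size at most $N$, where $N\ge2$. Then they are joined by a Thompson chain of width at most $2^{34k^3\lceil\log N\rceil^8}$.
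\end{nthm}

\subsection{One player at a time}

Fix a list of questions for each player. A game that asks only listed questions computes a payoff from any answers to all of them. The next proposition replaces the list of one player.

\begin{prop}\label{one}
Suppose $\Delta$ and $\Delta'$ have the same players and size at most $M$, and draw the questions of the players other than $i$ from common lists. Fixing a strategy of $i$ makes the payoff a function of the other players' answers. Suppose the same set of functions arises in both games. Then $\Delta$ and $\Delta'$ are joined by a Thompson chain of width at most $4M^2$. (Proof~\ref{onep}.)
\end{prop}

Now take $\Gamma$ and $\Gamma'$ as in Theorem~\ref{upper}. After isomorphisms, both have player set $[k]$, and $\iota$ and the $\beta_i$ are identities. Use the equivalence to identify their reduced normal forms. A \emph{$j$-hybrid} is a game that draws the questions of players $1,\dots,j$ from $\Gamma'$, draws those of the other players from $\Gamma$, and computes the payoff given by the common reduced normal form. Thus $\Gamma$ is a $0$-hybrid and $\Gamma'$ is a $k$-hybrid.

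\begin{prop}\label{hybrid}
For each $j\in\{0,\dots,k\}$, there is a $j$-hybrid of size at most $2^{16k^3\lceil\log N\rceil^8}$. (Proof~\ref{hybridp}.)
\end{prop}

\begin{proof}[Proof of Theorem~\ref{upper}]
A $(j{-}1)$-hybrid and a $j$-hybrid satisfy the assumptions of Proposition~\ref{one} at $i=j$, since in both the functions that arise are those of $j$'s reduced strategies. Apply that proposition $k$ times, with $M=2^{16k^3\lceil\log N\rceil^8}$.
\end{proof}

\begin{ncrly}
The pairs of games in Theorem~\ref{main} can be chosen so that each pair is joined by a Thompson chain of width $O(N^2)$.
\end{ncrly}

\begin{proof}
Use the games of Section~\ref{games}. Take player 1's questions from $\Gamma^2$ and the others from $\Gamma^1$. Ask for the labels $a$, and then ask each $i\in\{1,2\}$ about the one or two columns containing the entries of $w_i(a)$. This game computes \eqref{pay} and has size $O(|L|)$, and $|L|\le N$. Proposition~\ref{one} joins it to $\Gamma^1$ and to $\Gamma^2$.
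\end{proof}

\section{Chains with Arbitrary Recall}\label{arbitrary}

\subsection{The theorem}

The following lower bound applies to all chains, and in particular to Thompson chains.

\begin{nthm}\label{general}
There is $\varepsilon>0$ such that, for all large $N$, there are two equivalent games, with imperfect recall, size at most $N$, and $O(\sqrt N)$ players, such that every chain between them has width at least $2^{\varepsilon N^{1/4}}$.
\end{nthm}

\subsection{The games}

Let $m\ge200$ be a multiple of $10$, and let $n=m^2$. The set of players is $[n]$, and the set of \emph{colors} is $[m]$. Give each player $i$ a color $h(i)$, so that each color has $m$ players. Take $V\subseteq[n]\times[n]$ from Lemma~\ref{sparse}, and call $(i,j)\in V$ a \emph{link} iff $i\ne j$. Each player is the first member of some link and the second member of some link.

In the normal form, each player picks $\pr$, or $\se$, or a nonempty set of colors, which she is said to \emph{approve}. A profile \emph{succeeds} iff there is a link $(i,j)$ such that $i$ proposes, $j$ seconds, and every other player approves $h(i)$. In that event $i$ receives $2$, $j$ receives $1$, and the others receive $0$. Otherwise everyone receives $0$.

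A player can receive $2$ only by proposing, and $1$ only by seconding. Also, since $m>143$, for each player and each color $r$ there is a link $(i,j)$ which has $h(i)=r$ and does not involve her. So the normal form has no duplicates.

Take $o\in\{\pr,\se\}$, and let $\bar o$ be the other member of this set. In the game $\Gamma^o$, each player has $m+1$ yes-or-no questions, one about $o$ and one about each color. If she says yes to $o$, her strategy is named $o$. Otherwise it is named by the set of colors to which she says yes, or by $\bar o$ if that set is empty.

The tree has three phases. [1] Ask the players in turn about $o$. Stop with payoff $0$ as soon as two say yes, or if none does. This phase has $O(n^2)$ branches, of which $n$ continue. [2] The player who said yes can fill the role $o$ in at most $142$ links $(i,j)$. Let $J$ be the set of their colors $h(i)$. Ask each of her partners in these links about each color in $J$. Success requires that exactly one partner say no to all of $J$, so stop with payoff $0$ otherwise. This phase multiplies the number of continuing branches by at most a constant. [3] Only one link can now succeed, and its success is a conjunction of at most $n+m$ specified answers. Check them in turn, without repeating any question, and stop at the first failure.

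Thus $\Gamma^{\pr}$ and $\Gamma^{\se}$ are equivalent and have size $O(n^2)$.

\subsection{An invariant}

Let $\Delta$ be a game together with an equivalence to $\Gamma^{\pr}$. Use the equivalence to name its players, payoffs, and strategies.

A \emph{cube} for a player is a family $(S^A)_{A\subseteq[m]}$ of her strategies with two properties. First, there are distinct information sets $H_1,\dots,H_m$ and choices $c_r\in F(H_r)\smallsetminus S^{[m]}$ such that each $S^A$ is obtained from $S^{[m]}$ by switching to $c_r$ for all $r\notin A$. Second, $S^A$ is named $A$ when $A\ne\varnothing$, and $S^\varnothing$ is named $\pr$ or $\se$. Call this last name the cube's \emph{hole}. Say that $\Delta$ has \emph{type} $o$ iff at least $2n/5$ players have a cube with hole $o$.

\begin{prop}\label{holes}
Suppose $\Delta$ and $\Delta'$ are named as above and have size less than $2^{m/100}$. Then (a) each has exactly one type, and (b) if there is a name-preserving translation from $\Delta$ to $\Delta'$, their types are equal. (Proof~\ref{holesp}.)
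\end{prop}

\begin{proof}[Proof of Theorem~\ref{general}]
Suppose a chain from $\Gamma^{\pr}$ to $\Gamma^{\se}$ has width less than $2^{m/100}$. Carry the names along the chain by means of Proposition~\ref{basic}(a). By Proposition~\ref{holes}, both ends have the same type $o$.

The names that arrive at $\Gamma^{\se}$ might differ from its original names. But the same strategies are named $\pr$, since these are the strategies that can earn their owner her highest utility. Likewise the same strategies are named $\se$, since these can earn her middle utility. So in $\Gamma^o$, a strategy is named $o$ iff it says yes to the question about $o$.

In a cube, each choice in $S^\varnothing$ belongs to some $S^A$ with $A\ne\varnothing$. Hence no cube in $\Gamma^o$ has hole $o$, and $\Gamma^o$ does not have type $o$. This contradiction shows that every chain has width at least $2^{m/100}$. Since the two games have size $O(m^4)$, $m$ can be taken proportional to $N^{1/4}$.
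\end{proof}

\appendix

\section{For Perfect Recall}\label{appA}

\subsection{Schedules}

\begin{npf}{for Lemma~\ref{sched}}\label{schedp}
Let $d=142^2$, so that each line contains at most $d$ pairs and $|E_k|\le dm$.

(a). Let $|L_1|=1$ and $|L_2|=2$. Let $L_3$ consist of all $(e_1,e_2)$ such that, for some kind $k$ and some $(r_1,r_2)\in V$, each $e_i$ is a pair in the $r_i$-th line of kind $k$. Let $w(a)=a_3$. Then $|L_3|\le2d^2|V|=O(m)$. Lemma~\ref{sparse}(a) implies [S2], and Lemma~\ref{sparse}(b) implies [S3].

(b). Let $p=1/(200d^2)$ and $M=64dm/p$. Let $L_1=[M]$, $L_2=[M+1]$, and $|L_3|=1$. List $E_1\cup E_2$ as $e^1,\dots,e^s$, and note $s\le2dm\le M/4$. If $a_2-a_1\equiv r\pmod M$ for some $r\in[s]$, set $w(a)=(e^r,e^r)$. This secures [S2]. For every other $a$, independently, draw a kind $k$ uniformly and then draw $w(a)$ uniformly from $E_k\times E_k$.

Fix the data in [S3]. For each $a_2\in A_2$, at least $M/4$ labels $a_1\in A_1$ give a random $w(a)$. So at least $M^2/8$ of the relevant values $w(a)$ are random. Each lies in $D_1(a_1)\times D_2(a_2)$ with probability at least $\frac12(10d)^{-2}=p$. So all of them miss with probability at most $e^{-pM^2/8}=e^{-8dmM}$. The number of possible data is at most $2(2^{dm}+1)^{2M+1}\le2^{7dmM}$. Hence [S3] holds with positive probability.
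\end{npf}

\subsection{Records}

Fix a game with perfect recall, a player $i$, and a strategy $S$ of $i$. List each record in the order of play. A \emph{segment} is an initial part, possibly empty or complete, of a record of $i$ that is included in $S$. Write $\rho\pre\sigma$ iff $\rho$ is an initial part of $\sigma$. The segments form a rooted tree under $\pre$. Say that a segment $\sigma$ \emph{settles} a profile $O$ of the other players iff every strategy including $\sigma$ yields the same payoff against $O$ as $S$ does.

\begin{lemma}\label{least}
For each $O$ there is a segment $\lambda$ such that a segment $\sigma$ settles $O$ iff $\lambda\pre\sigma$.
\end{lemma}

\begin{proof}
Let $\pi$ be $i$'s record in $\zeta(S,O)$. It settles $O$ by \eqref{rect}. Let $\lambda$ be the shortest initial part of $\pi$ that settles $O$. Every extension of $\lambda$ settles $O$. Conversely, suppose $\sigma$ settles $O$, and let $\rho$ be the longest common initial part of $\sigma$ and $\pi$. It suffices to show that $\rho$ settles $O$, for then $\lambda\pre\rho\pre\sigma$.

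This is clear if $\rho$ equals $\sigma$ or $\pi$. Otherwise $\sigma$ and $\pi$ continue with different choices. Both choices belong to $S$, so they are made at different information sets $H_\sigma$ and $H_\pi$, each with history $\rho$.

Take any strategy $S^*$ including $\rho$. The play $\zeta(S^*,O)$ follows $\zeta(S,O)$ until it reaches $H_\pi$. So each information set of $i$ that it meets either has a history shorter than $\rho$, or is $H_\pi$, or has a history that continues $\rho$ with a choice at $H_\pi$. In contrast, each choice of $\sigma$ after $\rho$ is made either at $H_\sigma$, or at an information set whose history continues $\rho$ with a choice at $H_\sigma$. Therefore $S^*$ can be altered to include $\sigma$ without changing the play against $O$. Since $\sigma$ settles $O$, $S^*$ yields the same payoff as $S$.
\end{proof}

\begin{lemma}\label{heavy}
Suppose $\Delta$ is equivalent to $\Gamma^1$ and has perfect recall. Suppose a strategy $S$ of $i\in\{1,2\}$ masters both kinds. Then $S$ includes a record $R$ such that at least $m/10$ entries of $x^i$ are constant over the strategies including $R$.
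\end{lemma}

\begin{proof}
Say that a segment \emph{fixes} the entry $u$ iff every strategy including it has the same label and the same $x^i_u$ as $S$. Each segment extends to a record included in $S$. So suppose, for a contradiction, that every segment fixes fewer than $m/10$ entries.

\hd{Claim 1: For each entry $u$ there is a segment $\lambda_u$ such that $\sigma$ fixes $u$ iff $\lambda_u\pre\sigma$.} By [S2], there is $a$ such that $a_i$ is the label of $S$ and $u$ is the first member of $w_i(a)$. Let $O$ be a profile of the others with the labels in $a$, in which all of player $(3{-}i)$'s signs are $1$. By \eqref{pay} and \eqref{read}, a segment fixes $u$ iff it settles $O$. Apply Lemma~\ref{least}.

\smallskip
Call a line \emph{good} iff $S$ holds all its pairs. More than $0.9m$ lines of each kind are good. If $S$ holds $(u,v)$, then one segment fixes both $u$ and $v$, so $\lambda_u$ and $\lambda_v$ are comparable. Thus the segments $\lambda_u$ for $u$ in a good line $\ell$ are linearly ordered. Let $\mu(\ell)$ be the longest of them.

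Let $\rho$ be a longest segment such that more than $m$ good lines satisfy $\rho\pre\mu(\ell)$. It exists because the empty segment has this property. Call a line \emph{open} iff it is good and $\rho$ fixes none of its entries. More than $0.8m$ lines of each kind are open, and no open line has $\mu(\ell)=\rho$.

Sort the open lines into classes. The \emph{outer} class consists of those with $\rho\not\pre\mu(\ell)$. The others are classified by the choice that follows $\rho$ in $\mu(\ell)$. Each class has at most $m$ lines. For the outer class this holds because there are $2m$ lines in all, and for the other classes it holds because $\rho$ is longest.

\hd{Claim 2: An open row and an open column that share an entry are in the same class.} Let $\ell$ and $\ell^*$ share $u$. There is nothing to prove if both are outer, so suppose $\rho\pre\mu(\ell)$. Since also $\lambda_u\pre\mu(\ell)$, the segments $\rho$ and $\lambda_u$ are comparable. Since $\rho$ does not fix $u$, $\lambda_u$ properly extends $\rho$. Both $\mu(\ell)$ and $\mu(\ell^*)$ extend $\lambda_u$, so they continue $\rho$ with the same choice.

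\hd{Claim 3: Each class has fewer than $m/10$ rows.} Suppose a class has at least $m/10$ rows. By Claim 2 and Lemma~\ref{sparse}(b), fewer than $m/10$ open columns lie outside it. So it has more than $0.7m$ columns. The same reasoning then shows that it has more than $0.7m$ rows. But it has at most $m$ lines.

\hd{Conclusion}. By Claim 3, some union of classes has between $m/10$ and $m/5$ rows. The remaining classes have more than $0.6m$ rows. One of these two groups has more than $0.4m$ columns. By Lemma~\ref{sparse}(b), one of those columns shares an entry with a row of the other group. This contradicts Claim 2.
\end{proof}

\begin{npf}{for Lemma~\ref{light}}\label{lightp}
Player $i$ has at most $|\Delta|$ records. The strategies that include a given record as in Lemma~\ref{heavy} have at most $2^{|V|-m/10}$ different vectors $x^i$. So the strategies that master both kinds have at most $|\Delta|\,2^{|V|-m/10}<2^{|V|}$ different vectors $x^i$. Take any other vector.
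\end{npf}

\section{For Thompson Chains}\label{appB}

\subsection{Rearranging a tree}

Let $\Lambda$ be the subtree at a node $t$ of a game, possibly a single terminal node, and let $|\Lambda|$ be its number of plays. For a choice $c$ in a question $Q$, let $\Lambda[c]$ be the \emph{restriction} obtained by replacing each node that asks $Q$ with the subtree that follows its answer $c$. Restrictions by several choices are defined by iteration.

\begin{lemma}\label{lift}
(a) Suppose $Q$ is not asked before $t$. Additions and interchanges turn $\Lambda$ into the tree that first asks $Q$ and follows each answer $c$ with $\Lambda[c]$. The subtree never has more than $|Q||\Lambda|$ plays.

(b) Suppose $\Lambda'$ computes the same function as $\Lambda$, and none of its questions is asked before $t$. Thompson's transformations turn $\Lambda$ into $\Lambda'$. The subtree never has more than $|\Lambda||\Lambda'|$ plays.
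\end{lemma}

\begin{proof}
(a). Use induction on $\Lambda$. If its root asks $Q$, do nothing. If it is a terminal node, add $Q$. Otherwise treat the subtree at each child, and then interchange at the root. The number of plays never falls, and it ends at $\sum_{c\in Q}|\Lambda[c]|$.

(b). Use (a) to bring the first question of $\Lambda'$ to the top, and continue in the same way down $\Lambda'$. After each use of (a), the tree is an initial part of $\Lambda'$ with a restriction of $\Lambda$ attached at each of its ends. This gives the bound. Finally all of $\Lambda'$ is in place. Every play results from some answers, so all plays of the restriction attached at a terminal node of $\Lambda'$ carry that node's payoff. Remove each such restriction, from the bottom up, by inverse additions.
\end{proof}

\begin{npf}{for Proposition~\ref{one}}\label{onep}
Let the \emph{sum} $\Lambda_1\oplus\dots\oplus\Lambda_s$ be the game in which $i$ first picks a summand. Each summand has a private copy of $i$'s questions, while the other players' questions are shared. One addition turns $\Delta$ into a sum with a single summand.

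\hd{Claim 1: Thompson's transformations can perform and reverse the following operations on a summand $\Lambda$. [a] Replace $\Lambda$ by the summands $(\Lambda[c])_{c\in Q}$, where $Q$ is one of $i$'s private questions. [b] Replace $\Lambda$ by $\Lambda\oplus\Lambda$. [c] If $i$ has no node in $\Lambda$, replace $\Lambda$ by another such tree that computes the same function.}

For [a], bring $Q$ to the top of $\Lambda$ by Lemma~\ref{lift}(a), and coalesce it with the root. Then split $i$'s information sets among the new summands. This is inflation-deflation, because different summands follow different choices of $i$ at the root. Operation [b] is [a] for a new question with two choices. Operation [c] is Lemma~\ref{lift}(b).

\hd{Claim 2: If $\Delta$ is a summand and $S'$ is a strategy of $i$ in $\Delta'$, then the extra summand $\Delta'[S']$ can be created. Meanwhile the place of $\Delta$ is taken by at most $M+1$ summands.}

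Take a strategy $S$ of $i$ in $\Delta$ such that $\Delta[S]$ and $\Delta'[S']$ compute the same function. Apply [a] to each of $i$'s questions in turn, always continuing with the summand that agrees with $S$. By \eqref{count} this yields at most $M$ summands, one of which is $\Delta[S]$. Double that one by [b], reassemble $\Delta$, and convert the spare copy by [c].

\hd{Conclusion}. Order $i$'s questions in $\Delta'$ as $Q_1,\dots,Q_s$. To create $\Delta'[c_1,\dots,c_r]$, use Claim 2 if $r=s$. If $r<s$, create $\Delta'[c_1,\dots,c_r,c]$ for each $c\in Q_{r+1}$ in turn, and merge them by reversing [a]. At $r=0$ this turns $\Delta$ into $\Delta\oplus\Delta'$.

By \eqref{count}, at most $M$ created summands await merging at any time. So there are never more than $2M+1$ summands. Each has at most $M$ plays, except that the one being transformed can have $\max(M^2,2M)$. So the width is at most $4M^2$. By symmetry, $\Delta'$ is joined to $\Delta\oplus\Delta'$ within the same width.
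\end{npf}

\subsection{Hybrids}

The \emph{degree} of a function $g{:}\{0,1\}^s\to\{0,1\}$ is the degree of the unique real multilinear polynomial that equals $g$ on $\{0,1\}^s$. A function that can be evaluated by adaptively reading at most $q$ input bits has degree at most $q$. Conversely, Midrij\={a}nis 2004, Theorem 4, shows that a function of degree $q$ can be evaluated by adaptively reading at most $2q^3$ input bits.

\begin{npf}{for Proposition~\ref{hybrid}}\label{hybridp}
Let $b=\lceil\log N\rceil$. Consider a player $i$, in whichever of $\Gamma$ and $\Gamma'$ supplies her questions. Form a tree whose vertices are a root, her information sets, and her choices. The parent of a choice is its information set. The parent of an information set is the last choice in its history, or the root if that history is empty. This tree has at most $N$ leaves.

At each vertex other than a leaf, mark the edge to one child with the most leaves below it. The marked edges partition the vertices into \emph{heavy paths}. Crossing an unmarked edge at least halves the number of leaves below. So a route from the root meets at most $b+1$ heavy paths, and it enters each at its top.

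For a heavy path $P$ and a strategy $S$, inspect the choices of $S$ at the information sets on $P$, from the top down. Let $v_P(S)$ be the first choice found that is not on $P$, or ``none''. This variable has at most $N$ values, since different values lead to different leaves. It is computed by a tree that has one play for each value and asks only the questions on $P$. Since the heavy paths are disjoint, all combinations of values of these variables occur.

\hd{Claim 1: Against fixed reduced strategies of the others, the payoff can be found by adaptively reading at most $b+1$ of $i$'s variables.} Represent those reduced strategies in the game that supplies $i$'s questions, and follow the play. Her information sets and choices form a route from the root of her tree. When the route reaches an information set on $P$, it has passed through all the higher vertices of $P$. So $v_P$ determines her choice there.

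\smallskip
In particular, each player's variables determine her reduced strategy, and all the variables together determine the payoff. Encode each variable by $b$ bits, using any surjection from $\{0,1\}^b$ onto its values. Number the possible payoffs, of which there are at most $N$, by $b$ bits. Each bit of this number is then a Boolean function $g$ of all the input bits.

\hd{Claim 2: Each such $g$ has degree at most $2kb^2$.} Fix the bits of all players but $i$. By Claim 1, the resulting function has degree at most $b(b+1)\le2b^2$. Now regard $g$ as a polynomial in $i$'s bits whose coefficients are multilinear in the other bits. The coefficient of a monomial of degree above $2b^2$ vanishes at all Boolean points, and so is zero. Thus each monomial of $g$ contains at most $2b^2$ bits of each player.

\hd{Conclusion}. By Claim 2 and the theorem of Midrij\={a}nis, the payoff can be found by reading at most $b\cdot2(2kb^2)^3=16k^3b^7$ bits. Fix one code for each value of each variable. When a bit of $v_P$ is first requested, insert the tree that computes $v_P$, and answer all requests about $v_P$ from the code of the value found. No question is repeated on a play. The result is a $j$-hybrid of size at most $N^{16k^3b^7}\le2^{16k^3b^8}$. (If it has no decision node, add a move with a single choice, and append that question to its owner's list.)
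\end{npf}

\section{For Arbitrary Recall}\label{appC}

In this appendix, every game is named as in Section~\ref{arbitrary} and has size less than $2^{m/100}$.

\subsection{Cubes}

Let $P_{k,r}$ be the set of player $k$'s strategies whose names are sets containing the color $r$. Call a set of a player's strategies \emph{closed} iff it contains every strategy that includes the intersection of two of its members. Call player $k$ \emph{regular} iff $P_{k,r}$ is closed for every $r$.

\begin{lemma}\label{regular}
Fewer than $n/50$ players are irregular.
\end{lemma}

\begin{proof}
Fix a color $r$ and a link $(i,j)$ with $h(i)=r$. Let $K$ be the set of players $k\notin\{i,j\}$ for whom $P_{k,r}$ is not closed. For each $k\in K$, take $S_k^0,S_k^1\in P_{k,r}$ and $S_k^*\notin P_{k,r}$ with $S_k^0\cap S_k^1\subseteq S_k^*$. Fix strategies by which $i$ proposes, $j$ seconds, and the remaining players outside $K$ approve $r$. Letting each $k\in K$ use $S_k^0$ or $S_k^1$ gives $2^{|K|}$ successful profiles.

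Suppose two of them differ at $k$ and yield the same play $Z$. Then $R_k(Z)\subseteq S_k^0\cap S_k^1\subseteq S_k^*$. So $k$ can switch to $S_k^*$ without changing the play, although the profile then fails. This is impossible, so $2^{|K|}<2^{m/100}$. Summing over the colors shows that fewer than $m(m/100+2)\le n/50$ players are irregular.
\end{proof}

\begin{lemma}\label{cube}
Suppose $k$ is regular. Let $T^0$ be a strategy of $k$ named $[m]$, and for each color $r$ let $T^r$ be one named $[m]\smallsetminus\{r\}$. Then $k$ has a cube all of whose members include $T^0\cap T^1\cap\dots\cap T^m$.
\end{lemma}

\begin{proof}
Let $K_r$ be the intersection of all members of $P_{k,r}$. First it is shown that every strategy $S$ including $K_r$ belongs to $P_{k,r}$. Start from any $S^*\in P_{k,r}$, and suppose it differs from $S$ at $H$. Its choice at $H$ is not in $K_r$, so some other member of $P_{k,r}$ differs from $S^*$ at $H$. By closedness, $S^*$ stays in $P_{k,r}$ when its choice at $H$ is changed to that of $S$. Repeating this leads to $S$.

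Since $T^r\notin P_{k,r}$, there is therefore an information set $H_r$ at which $K_r$ has a choice and $T^r$ makes a different choice $c_r$. The choice of $K_r$ there is that of $T^0$. For $s\ne r$, both $T^0$ and $T^r$ include $K_s$, so $K_s$ has no choice at $H_r$. Hence $H_1,\dots,H_m$ are distinct.

Obtain $S^A$ from $T^0$ by switching to $c_r$ for all $r\notin A$. Then $S^A$ includes $K_r$ iff $r\in A$. So $S^A\in P_{k,r}$ iff $r\in A$, which gives the required names. Finally, $T^0\cap\dots\cap T^m$ has no choice at any $H_r$, so every $S^A$ includes it.
\end{proof}

\subsection{Types}

Select a cube for each regular player, and one strategy named $[m]$ for each irregular player. Call the selected strategies \emph{test strategies}.

\begin{lemma}\label{large}
For any such selection, there are a play $Z$ with payoff $0$ and a set $B$ of fewer than $3n/50$ players such that each $i\notin B$ satisfies the following.

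(a) Player $i$ is regular, and all her test strategies include $R_i(Z)$.

(b) Every player $k$ has a strategy that includes $R_k(Z)$ and approves $h(i)$.
\end{lemma}

\begin{proof}
Let each regular player $k$ use the member $S^{A_k}$ of her cube, where the sets $A_k\subseteq[m]$ are uniform and independent. Let each irregular player use her test strategy. With probability at least $1-n2^{-m}\ge1/2$, no $A_k$ is empty, and then the payoff is $0$. So some play $Z$ with payoff $0$ has probability greater than $2^{-m/100-1}$.

By \eqref{rect} and the form of a cube, $Z$ occurs iff certain statements ``$r\in A_k$'' have prescribed truth values. These statements are independent and each has probability $1/2$. So fewer than $m/100+1\le m/50$ pairs $(k,r)$ are prescribed.

Let $B$ consist of the irregular players, the players who occur in a prescribed pair, and the players whose color occurs in a prescribed pair. By Lemma~\ref{regular}, $|B|<n/50+m/50+n/50\le3n/50$. Part (a) is immediate. For (b), take sets $A_k$ that yield $Z$. A regular player $k$ can use $S^{A_k\cup\{h(i)\}}$, and an irregular player can use her test strategy.
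\end{proof}

\begin{npf}{for Proposition~\ref{holes}}\label{holesp}
Say that player $k$ \emph{can use} $o$ in a play iff some strategy named $o$ includes her record in that play.

\hd{Claim 1: Let $Z$ be a play with payoff $0$. There are no disjoint sets $X$ and $Y$, each of at least $n/10$ players, such that all their members satisfy statement (b) of Lemma~\ref{large}, the members of $X$ can use $o$ in $Z$, and the members of $Y$ can use $\bar o$ in $Z$.}

Otherwise Lemma~\ref{sparse}(b) gives a link $(i,j)$, with one member in each set, such that $i$ can use $\pr$ and $j$ can use $\se$. Let every other player approve $h(i)$ with a strategy that includes her record. This profile succeeds. Yet by \eqref{rect} it yields $Z$.

\hd{Claim 2: Part (a) holds.} By Lemmas \ref{regular} and \ref{cube}, more than $0.98n$ players have a cube. So the game has at least one type. Suppose it has both. Then there are disjoint sets $X$ and $Y$, each of $n/5$ players, whose members have cubes with holes $\pr$ and $\se$, respectively. Select these cubes, and take $Z$ and $B$ from Lemma~\ref{large}. Then $X\smallsetminus B$ and $Y\smallsetminus B$ contradict Claim 1.

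\hd{Claim 3: In part (b), if $\Delta$ has type $o$, then so does $\Delta'$.} Suppose not. Let $X$ be a set of $n/5$ players who have cubes with hole $o$ in $\Delta$. More than $3n/5$ players have no cube with hole $o$ in $\Delta'$. By Lemma~\ref{regular}, there is a set $Y$ of $n/5$ such players who are regular in $\Delta'$ and lie outside $X$.

In $\Delta$, select cubes with hole $o$ for the members of $X$, and take $Z$ and $B$ from Lemma~\ref{large}. Let $Z'=\psi(Z)$, which has payoff $0$. By \eqref{push} and the preservation of names, every player outside $B$ satisfies statement (b) of Lemma~\ref{large} for $Z'$, and the members of $X\smallsetminus B$ can use $o$ in $Z'$.

Now take $k\in Y\smallsetminus B$. By \eqref{push}, the images of her test strategies all include $R'_k(Z')$. Apply Lemma~\ref{cube} in $\Delta'$ to the images named $[m]$ and $[m]\smallsetminus\{r\}$. This gives a cube all of whose members include $R'_k(Z')$. Its hole is $\bar o$, because $k\in Y$. So $k$ can use $\bar o$ in $Z'$. Thus $X\smallsetminus B$ and $Y\smallsetminus B$ contradict Claim 1 in $\Delta'$.

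\hd{Conclusion}. Claim 2 is part (a), and Claims 2 and 3 imply part (b).
\end{npf}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{5mm}\setlength{\itemindent}{-5mm}}
\item \textsc{Battigalli, P., P. Leonetti, and F. Maccheroni} (2020): ``Behavioral Equivalence of Extensive Game Structures,'' \emph{Games and Economic Behavior}, 121, 533--547.
\item \textsc{Bonanno, G.} (1992): ``Set-Theoretic Equivalence of Extensive-Form Games,'' \emph{International Journal of Game Theory}, 20, 429--447.
\item \textsc{Chattopadhyay, A., N. S. Mande, and S. Sherif} (2020): ``The Log-Approximate-Rank Conjecture Is False,'' \emph{Journal of the ACM}, 67(4).
\item \textsc{Clauser, J. F., M. A. Horne, A. Shimony, and R. A. Holt} (1969): ``Proposed Experiment to Test Local Hidden-Variable Theories,'' \emph{Physical Review Letters}, 23, 880--884.
\item \textsc{Elmes, S., and P. J. Reny} (1994): ``On the Strategic Equivalence of Extensive Form Games,'' \emph{Journal of Economic Theory}, 62, 1--23.
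\item \textsc{Gimbert, H., S. Paul, and B. Srivathsan} (2020): ``A Bridge between Polynomial Optimization and Games with Imperfect Recall,'' arXiv:2002.09941.
\item \textsc{Gimbert, H., S. Paul, and B. Srivathsan} (2025): ``Simplifying Imperfect Recall Games,'' arXiv:2502.13933.
\item \textsc{Kohlberg, E., and J.-F. Mertens} (1986): ``On the Strategic Stability of Equilibria,'' \emph{Econometrica}, 54, 1003--1037.
\item \textsc{Kushilevitz, E., and N. Nisan} (1997): \emph{Communication Complexity}. Cambridge University Press.
\item \textsc{Midrij\={a}nis, G.} (2004): ``Exact Quantum Query Complexity for Total Boolean Functions,'' arXiv:quant-ph/0403168.
\item \textsc{Ne\v{s}et\v{r}il, J., and P. Ossona de Mendez} (2012): \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer.
\item \textsc{Osborne, M. J., and A. Rubinstein} (1994): \emph{A Course in Game Theory}. MIT Press.
\item \textsc{Pinsker, M. S.} (1973): ``On the Complexity of a Concentrator,'' in \emph{Proceedings of the 7th International Teletraffic Congress}.
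\item \textsc{Sleator, D. D., and R. E. Tarjan} (1983): ``A Data Structure for Dynamic Trees,'' \emph{Journal of Computer and System Sciences}, 26, 362--391.
\item \textsc{Streufert, P. A.} (2020): ``The Category of Node-and-Choice Extensive-Form Games,'' arXiv:2004.11196, referred to as ``SG''.
\item \textsc{Streufert, P. A.} (2021): ``The Category Gm for Extensive-Form Games,'' arXiv:2105.11398, revised 2026.
\item \textsc{Thompson, F. B.} (1952): ``Equivalence of Games in Extensive Form,'' RAND Research Memorandum RM-759.
\end{list}}

\end{document}
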